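\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\BD}{\mathbb{BD}}
\newcommand{\tv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A conditional McDiarmid inequality for geometrically ergodic hidden Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the bounded difference inequality for a geometrically ergodic Markov chain passes to its conditional law given noisy observations, provided the likelihood is positive. If $T$ is the mixing scale of the chain and $I$ the information in one observation, the worst-case variance factor is of order $T\e^{\Theta(TI)}$. For arbitrary observations, the inequality holds if the filter forgets its initial condition, at whatever speed. On a countable state space this condition is also necessary.
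\end{abstract}

\noindent{\small {\bf Keywords:} Concentration inequalities; Hidden Markov models; Geometric ergodicity; Smoothing; Regeneration.}

\noindent{\small {\bf AMS MSC 2020:} 60J05; 60E15; 62M20.}

\section{Introduction}
This note asks whether McDiarmid's inequality for a geometrically ergodic Markov chain survives conditioning on noisy observations of the chain, and at what price. Given $c\in\R_+^{n+1}$, write $f\in\BD(c)$ if $f:\sX^{n+1}\to\R$ is measurable and changes by at most $c_i$ when only its argument $x_i$ is changed. For independent variables $X=(X_0,\dots,X_n)$, McDiarmid \cite{McD} proved that
\begin{equation}\label{eq:prior}
\PP\big(f(X)-\EE[f(X)]>t\big)\le \e^{-\beta t^2/\|c\|^2},\qquad t>0,
\end{equation}
with $\beta=2$. Dedecker and Gou\"ezel \cite{DG} extended \eqref{eq:prior} to geometrically ergodic chains. Havet, Lerasle, Moulines and Vernet \cite{HLMV}, motivated by Bayesian inference in Markovian models, expressed $\beta$ in terms of the return time to a set and the rate of convergence from that set.

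In such models the chain is often seen only through observations $Y=(Y_1,\dots,Y_n)$, and inference rests on the law of $X$ given $Y$. The corresponding inequality is
\begin{equation}\label{eq:post}
\PP\big(f(X,Y)-\EE[f(X,Y)\mid Y]>t\big)\le \e^{-\beta t^2/\|c\|^2},\qquad t>0,
\end{equation}
where $f(\cdot,y)\in\BD(c)$ for each $y$, and \emph{the dependence on $y$ is only required to be measurable}. For instance, $f$ may count the errors made by an arbitrary estimator of the hidden path. Then \eqref{eq:post} puts this unobservable count within $O(\sqrt n)$ of a quantity computed from the data.

The concentration inequalities for hidden Markov chains in \cite{KR,Pau} require bounded differences in the observations and are centered at the unconditional mean. As far as we know, \eqref{eq:post} is available only when the conditional chain mixes uniformly, so that \cite{Pau} can be applied to it. The standard sufficient condition is a transition density bounded above and away from zero \cite[Section 4.3]{CMR}. It forces uniform ergodicity and excludes even the Gaussian autoregression. Beyond this case, much is known about the forgetting of the initial condition by the filter. It holds for ergodic chains and positive likelihoods \cite{vH}, it is characterized for countable models in \cite{CvH}, and rates are obtained under further assumptions in \cite{DFMP,DMR,LS}. These results do not give Gaussian tails for functions of the whole conditional path.

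We prove \eqref{eq:post} under the assumptions of \cite{HLMV} for every positive likelihood, with
\[
\beta^{-1}\le A\,T\,\e^{ATI}
\]
when $I$ is finite. Here $A$ is numerical, $T$ is an explicit mixing scale, and $I$ is a Kullback--Leibler signal-to-noise ratio. Examples give a lower bound of the same form. Thus conditioning costs a constant factor if the observations bring a bounded amount of information per mixing time, and can cost an exponential factor otherwise. For observations without a positive likelihood, \eqref{eq:post} can fail. We show that it holds as soon as the filter forgets, and that the converse is true on countable spaces. For chains on $\R^d$ with a positive continuous transition density, a single $\beta$ works for all observation kernels.

The proof compares $X$ with a second path $X'$, drawn independently from the law of $X$ given $Y$. Once $Y$ is integrated out, $X'$ is again the original chain. So the inequality of \cite{HLMV} applies to each path, and shows that each is able to regenerate at a majority of the times in any prescribed set. The two paths then regenerate simultaneously often enough to be cut into short independent pieces. Pairs of conditional chains are an established tool in filtering \cite{vH,DMR}. The regenerations are a conditional form of Nummelin's splitting \cite{Num}, drawn retrospectively as in \cite{MTY}.

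Section~\ref{sec:setting} gives the assumptions and constructs the regenerations. The inequality is proved in Section~\ref{sec:main}, and the lower bounds in Section~\ref{sec:opt}. We have not tried to make the numerical constants small.

\section{Notations and assumptions}\label{sec:setting}
The spaces $\sX$ and $\sY$ are standard Borel. Conditional laws and Radon--Nikodym derivatives of kernels are always taken jointly measurable and defined everywhere. We write $x_i^j=(x_i,\dots,x_j)$, $\|c\|$ for the Euclidean norm, $\KL$ for the Kullback--Leibler divergence, and $\tv(\mu,\mu')=\sup_{\mathsf A}|\mu(\mathsf A)-\mu'(\mathsf A)|$.

Let $P$ be a Markov kernel on $\sX$ and $G$ a Markov kernel from $\sX$ to $\sY$. Under $\PP_\xi$, $(X_i)_{i\ge0}$ is a chain with kernel $P$ and initial law $\xi$. Given the chain, the variables $Y_i$, $i\ge1$, are independent with laws $G(X_i,\cdot)$. For fixed $\xi$ and $n$, let $\Pi_y$ be the law of $X_0^n$ given $Y_1^n=y$. The conditional expectation in \eqref{eq:post} is the integral of $f(\cdot,Y)$ against $\Pi_Y$. We say that \eqref{eq:post} \emph{holds under $\PP_\xi$ with constant $\beta$} if it holds for all $n\ge1$, all $c\neq0$ and all measurable $f$ such that $f(\cdot,y)\in\BD(c)$ for every $y$.

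Let $\tau_\sC=\inf\{i\ge0:X_i\in\sC\}$ and $\sigma_\sC=\inf\{i\ge1:X_i\in\sC\}$. The assumptions on the chain are those of \cite{HLMV}.
\begin{itemize}
\item[{\bf H1}] $P$ is irreducible and aperiodic, and $\pi$ is its invariant probability.
\item[{\bf H2}] For some non-empty measurable set $\sC$, some $u>1$ and some $M<\infty$, $\sup_{x\in\sC}\EE_x[u^{\sigma_\sC}]\le M$.
\item[{\bf H3}] For some $r\in(0,1)$ and $L\ge1$, $\tv(\delta_xP^n,\pi)\le Lr^n$ for all $x\in\sC$ and $n\ge0$.
\end{itemize}
We consider initial laws in $\Xi=\{\delta_x:x\in\sC\}\cup\{\pi\}$ and define the mixing scale $T$ by
\[
D=\frac{M}{u-1},\qquad \rho=r\vee u^{-1},\qquad T=\Big\lceil\frac{\log(100LD)}{\log(1/\rho)}\Big\rceil .
\]

Two known inequalities will be used. First, under {\bf H1}--{\bf H3}, Fact 3 in the proof of the main theorem of \cite{HLMV} states that, for $x\in\sC$ and $f\in\BD(c)$,
\begin{equation}\label{eq:HLMV}
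\log\EE_x\big[\e^{f(X_0^n)-\EE_x[f(X_0^n)]}\big]\le\frac{4L(5/\log u+4ML)}{(1-r\vee u^{-1/4})^2}\,\|c\|^2 .
\end{equation}
Second, if $F$ is a function of independent variables with difference bounds $d_k$, then
\begin{equation}\label{eq:indep}
\log\EE[\e^{F-\EE F}]\le\sum_k\min(d_k,d_k^2/8).
\end{equation}
Indeed, as in \cite{McD}, the $k$th Doob martingale increment is conditionally centered and lies in an interval of length $d_k$. It is therefore at most $d_k$, and Hoeffding's lemma applies to it.

The first lemma shows that the chain sampled on the scale $T$ satisfies \eqref{eq:HLMV} with a numerical constant.

\begin{lemma}\label{lem:skeleton}
Assume {\bf H1}--{\bf H3}. Then
\begin{equation}\label{eq:mix}
\int\pi(\dd x)\,\tv(\delta_xP^T,\pi)\le 1/100 .
\end{equation}
Let $m\ge T$, $Z_j=X_{jm}$ and $\xi\in\Xi$. Then $\tv(\xi P^{jm},\pi)\le25^{-j}$ for all $j\ge0$. Moreover, for all $N\ge0$, $d\in\R_+^{N+1}$ and $H\in\BD(d)$,
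\begin{equation}\label{eq:skeleton}
\log\EE_\xi\big[\e^{H(Z_0^N)}\big]\le\EE_\xi[H(Z_0^N)]+4000\|d\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $M\ge u$, we have $D\ge1$. Let $V(x)=\EE_x[u^{\tau_\sC}]\in[1,\infty]$. Then $uPV=V$ outside $\sC$ and $uPV\le M$ on $\sC$, so $P^nV\le u^{-n}V+D$. Starting from a point of $\sC$, truncating $V$ and using {\bf H3}, we get $\pi(V)\le D$. The strong Markov property at $\tau_\sC$ gives
\[
\tv(\delta_xP^n,\pi)\le L\,\EE_x[\rho^{\,n-\tau_\sC}]\le L\rho^nV(x).
\]
As $LD\rho^T\le1/100$, this proves \eqref{eq:mix}. It also gives $\tv(\delta_xP^{jm},\pi)\le25^{-j}$ for $x$ in $\sC'=\{V\le4D\}$, a set which contains $\sC$.

From $P^mV\le V/100+D$ we get $P^mV\le V/3$ outside $\sC'$ and $P^mV\le4D/3$ on $\sC'$. If $\sigma'$ is the return time of $(Z_j)$ to $\sC'$, then for $x\in\sC'$ and $j\ge1$,
\[
4D\,\PP_x(\sigma'>j)\le\EE_x[V(Z_j)\one_{\{\sigma'>j\}}]\le4D\,3^{-j}.
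\]
Hence $\EE_x[2^{\sigma'}]\le4$. The kernel $P^m$ inherits {\bf H1}, see \cite{MT}, and satisfies {\bf H2} and {\bf H3} on $\sC'$ with $(u,M,r,L)=(2,4,1/25,1)$. For these values the constant in \eqref{eq:HLMV} is less than $4000$. This proves \eqref{eq:skeleton} for $\xi=\delta_x$. To get it for $\pi$, apply it to $H(Z_j^{j+N})$ and let $j\to\infty$.
\end{proof}

The main result requires any \emph{one} of the following three conditions.
\begin{itemize}
\item[{\bf H4a}] (Positive likelihood.) $G(x,\dd y)=g(x,y)\lambda(\dd y)$ for a $\sigma$-finite measure $\lambda$ and a measurable function $g>0$.
\item[{\bf H4b}] (Local Doeblin set.) $P(x,\dd x')=p(x,x')\gamma(\dd x')$, and $0<p_-\le p\le p_+<\infty$ on $\sD\times\sD$ for a set $\sD$ with $\pi(\sD)\ge5/6$.
\item[{\bf H4c}] (Forgetting.) $\phi(k)\le1/24$ for some integer $k\ge T$, where
\[
\phi(k)=\EE_\pi\Big[\tv\big(\PP_\pi(X_k\in\cdot\mid X_0,Y_1^k),\ \PP_\pi(X_k\in\cdot\mid Y_1^k)\big)\Big].
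\]
\end{itemize}
Under {\bf H4a}, we measure the information in one observation by
\[
I=\sup\EE\big[\KL\big(G(U,\cdot)\,\|\,G(U',\cdot)\big)\big]\in[0,\infty],
\]
the supremum being over all pairs $(U,U')$ with both marginals equal to $\pi$. If $G(x,\cdot)=\mathcal N(v(x),\sigma^2)$, then $I\le2\operatorname{Var}_\pi(v)/\sigma^2$. Condition {\bf H4b} does not involve $G$. It holds, with $\sD$ a large ball, for every positive continuous density on $\R^d$.

Each of the three conditions yields regenerations, in the following sense.
\begin{itemize}
\item[{\bf R}] We say that ${\bf R}(m,\delta)$ holds, for an integer $m\ge T$ and $\delta\in(0,1]$, if there are a variable $S=s(X_0^m,Y_1^m)\in[0,1]$ and a Markov kernel $\nu$ from $\sY^m$ to $\sX$ such that $\PP_\pi(S\ge\delta)\ge2/3$ and, for all $x\in\sX$ and bounded measurable $\varphi$,
\begin{equation}\label{eq:regen}
\EE_x\big[S\,\varphi(Y_1^m,X_m)\big]=\EE_x\Big[S\int\varphi(Y_1^m,z)\,\nu(Y_1^m,\dd z)\Big].
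\end{equation}
\end{itemize}
In words, if a coin with success probability $S$ succeeds, then the law of $X_m$ given the observations does not depend on $X_0$.

\begin{lemma}\label{lem:regen}
Assume {\bf H1}--{\bf H3}.
\begin{itemize}
\item[(a)] {\bf H4a} implies ${\bf R}(2T,\delta)$ for some $\delta>0$. If $I<\infty$, one may take $\delta=\e^{-200(1+TI)}/200$.
\item[(b)] {\bf H4b} implies ${\bf R}(T,p_-/p_+)$.
\item[(c)] {\bf H4c} implies ${\bf R}(2k,1/2)$.
\end{itemize}
\end{lemma}

In (a) and (c), a minorant of product form is obtained by composing two transitions, as in the classical construction of small sets \cite[Section 5.2]{MT}.

\begin{proof}[Proof of (a)]
Put $W=Y_1^T$, $W'=Y_{T+1}^{2T}$ and $\lambda_T=\lambda^{\otimes T}$. Let $h(x,w,z)$ be the mean of $\prod_{i=1}^Tg(X_i,w_i)$ under the bridge from $X_0=x$ to $X_T=z$. Then $h(x,\cdot,z)$ is the conditional density of $W$. We set $h=1$ where it is infinite, so that $0<h<\infty$. Choose $q,\bar q:\sX^2\to[0,1]$ with
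\[
q(x,z)\pi(\dd z)=\bar q(x,z)P^T(x,\dd z)=(\delta_xP^T\wedge\pi)(\dd z).
\]
By \eqref{eq:mix}, both $\iint(1-q)\,\dd\pi\,\dd\pi$ and $\EE_\pi[1-\bar q(X_0,X_T)]$ are at most $1/100$. Define the quantiles
\begin{align*}
a(x,w)&=\max\big\{t\ge0:\ \pi\{z:q(x,z)h(x,w,z)\ge t\}\ge2/3\big\},\\
a'(w',x')&=\max\big\{t\ge0:\ \pi\{z:q(z,x')h(z,w',x')\ge t\}\ge2/3\big\}.
\end{align*}
Two sets of measure at least $2/3$ intersect in measure at least $1/3$. Integrating over $z=X_T$, we see that the law of $(W,W',X_{2T})$ under $\PP_x$ dominates the measure
\[
\tfrac13\,a(x,w)\,a'(w',x')\,\lambda_T(\dd w)\lambda_T(\dd w')\pi(\dd x').
\]
Let $S=s(X_0,W,W',X_{2T})$ be the density of this measure with respect to that law. Then \eqref{eq:regen} holds with $\nu((w,w'),\dd x')$ proportional to $a'(w',x')\pi(\dd x')$. The normalizing constant is finite for almost every $w'$, because $a'(w',x')\le\frac32\int h(z,w',x')\pi(\dd z)$. Where it is zero or infinite, $\nu$ is chosen arbitrarily.

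It remains to bound $S$ from below. For $\Theta>2$, consider the events
\[
E=\{h(X_0,W,X_T)\le\Theta a(X_0,W)\},\quad E'=\{h(X_T,W',X_{2T})\le\Theta a'(W',X_{2T})\},
\]
and the weight $\omega=\bar q(X_0,X_T)\bar q(X_T,X_{2T})\one_{E\cap E'}$. Since $\bar q(x,z)P^T(x,\dd z)\le\pi(\dd z)$, the law of $(X_0,W,W',X_{2T})$ weighted by $\omega$ is at most $3\Theta^2$ times the same law weighted by $S$. Thus $\EE_\pi[\omega\one_{\{S<\delta\}}]\le3\Theta^2\delta$, and
\begin{equation}\label{eq:Ssmall}
\PP_\pi(S<\delta)\le3\Theta^2\delta+\tfrac2{100}+\PP_\pi(E^c)+\PP_\pi(E'^c).
\end{equation}

On $E^c$, the number $t=h(X_0,W,X_T)/\Theta$ exceeds $a(X_0,W)$. Therefore
\begin{align*}
\tfrac13&<\pi\{z:q(X_0,z)h(X_0,W,z)<t\}\\
&\le\pi\{z:q(X_0,z)<1/2\}+2P^T\big(X_0,\{z:h(X_0,W,z)<2t\}\big).
\end{align*}
Let $\tilde X$ be a second chain started at $X_0$, independent of $(X,Y)$ given $X_0$, and put $\Lambda=\log[h(X_0,W,X_T)/h(X_0,W,\tilde X_T)]$. Markov's inequality gives
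\begin{equation}\label{eq:Ec}
\PP_\pi(E^c)\le\tfrac6{100}+6\,\PP_\pi\big(\Lambda>\log(\Theta/2)\big).
\end{equation}
As $\Lambda$ is finite, the last probability is at most $1/100$ for large $\Theta$. To quantify this, note that the mean of $\Lambda$ given $(X_0,X_T,\tilde X_T)$ is the divergence between two mixtures of product measures. Joint convexity of $\KL$ yields
\[
\EE_\pi[\Lambda]\le\sum_{i=1}^T\EE_\pi\big[\KL\big(G(X_i,\cdot)\,\|\,G(\tilde X_i,\cdot)\big)\big]\le TI .
\]
Also $\EE_\pi[\Lambda_-]\le\EE_\pi[\e^{-\Lambda}]=1$. So $\EE_\pi[\Lambda_+]\le1+TI$, and $\Theta=2\e^{100(1+TI)}$ is large enough when $I<\infty$.

The event $E'$ is treated in the same way with time reversed. Shift it to the interval $[0,T]$, and let $\tilde X_0^T$ be a copy of the stationary path drawn independently given $X_T$. For $\pi$-almost every $x'$, the law of $\tilde X_0$ given $X_T=x'$ dominates $q(z,x')\pi(\dd z)$. Hence \eqref{eq:Ec} holds for $E'$ with $\Lambda=\log[h(X_0,W,X_T)/h(\tilde X_0,W,X_T)]$, which satisfies the same bounds.

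We now have $\PP_\pi(E^c)+\PP_\pi(E'^c)\le24/100$. With $\delta=\Theta^{-2}/50$, \eqref{eq:Ssmall} gives $\PP_\pi(S<\delta)\le32/100$.
\end{proof}

\begin{proof}[Proof of (b)]
Take $S=p_-/p(X_{T-1},X_T)$ if $X_{T-1}$ and $X_T$ belong to $\sD$, and $S=0$ otherwise. Then $\PP_\pi(S\ge p_-/p_+)\ge2/3$. Under $\PP_x$ weighted by $S$, the pair $(X_T,Y_T)$ is independent of $Y_1^{T-1}$, with law proportional to $\one_\sD(z)\gamma(\dd z)G(z,\dd y)$. Disintegrating this measure with respect to $y$ gives $\nu$.
\end{proof}

\begin{proof}[Proof of (c)]
We work under $\PP_\pi$, with $W=Y_1^k$ and $W'=Y_{k+1}^{2k}$. Let $\mu_w$ be the law of $(X_0,X_k)$ given $W=w$, and let $\alpha_w$, $\eta_w$ be its marginals. Let $q_w\le1$ be the density of $\mu_w\wedge(\alpha_w\otimes\eta_w)$ with respect to $\alpha_w\otimes\eta_w$. Then $\EE_\pi\iint(1-q_W)\,\dd\alpha_W\,\dd\eta_W=\phi(k)$. Define the random functions
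\[
U(x)=\EE_\pi[q_W(x,X_k)\mid W,W'],\qquad U'(x')=\EE_\pi[q_{W'}(X_k,x')\mid W,W'].
\]
The law of $X_k$ is $\eta_W$ given $W$ and $\alpha_{W'}$ given $W'$. Hence
\[
\EE_\pi\int(1-U)\,\dd\alpha_W=\EE_\pi\int(1-U')\,\dd\eta_{W'}=\phi(k).
\]
Given $(W,X_k,W')$, the variables $X_0$ and $X_{2k}$ are independent, and their laws dominate $q_W(\cdot,X_k)\alpha_W$ and $q_{W'}(X_k,\cdot)\eta_{W'}$. Moreover,
\begin{align*}
\EE_\pi[q_W(x,X_k)q_{W'}(X_k,x')\mid W,W']&\ge(U(x)+U'(x')-1)_+\\
&\ge(2U(x)-1)_+(2U'(x')-1)_+ .
\end{align*}
So the law of $(X_0,X_{2k})$ given $(W,W')$ dominates the product of the measures $(2U-1)_+\alpha_W$ and $(2U'-1)_+\eta_{W'}$. Let $S$ be the density of this product with respect to that law, and let $\nu$ be the second factor, normalized. Then $\EE_\pi[1-S]\le4\phi(k)\le1/6$, whence $\PP_\pi(S\ge1/2)\ge2/3$. The product form gives \eqref{eq:regen} for all $x$ outside a $\pi$-null set. We put $S=0$ when $X_0$ lies in that set.
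\end{proof}

\section{Main result}\label{sec:main}
The second assertion below describes the conditional law for a fixed observation sequence.

\begin{theorem}\label{thm:main}
Assume {\bf H1}--{\bf H3} and one of {\bf H4a}, {\bf H4b}, {\bf H4c}. Then there is $\beta>0$ such that \eqref{eq:post} holds under $\PP_\xi$ for every $\xi\in\Xi$. For a numerical constant $A$, one may take
\[
\beta^{-1}=\begin{cases}A\,T\,\e^{1200\,TI}&\text{under {\bf H4a}, if }I<\infty,\\ A\,T\,(p_+/p_-)^6&\text{under {\bf H4b}},\\ A\,k&\text{under {\bf H4c}}.\end{cases}
\]
Moreover, for each $\xi\in\Xi$, $n\ge1$ and $c\ne0$, there is a function $\Psi$ with $\EE_\xi[\Psi(Y_1^n)]\le\sqrt2$ such that, for almost every value $y$ of $Y_1^n$,
\begin{equation}\label{eq:quenched}
\sup_{f\in\BD(c)}\ \int\exp\Big(\frac{\beta\,(f-\Pi_yf)^2}{2\|c\|^2}\Big)\,\dd\Pi_y\le\Psi(y).
\end{equation}
\end{theorem}

\begin{remark}
By the variational formula for $\KL$ and Jensen's inequality, \eqref{eq:quenched} gives, for every probability $Q$ on $\sX^{n+1}$,
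\[
\sup_{f\in\BD(c)}|Qf-\Pi_yf|\le\|c\|\sqrt{2\beta^{-1}\big(\KL(Q\,\|\,\Pi_y)+\log\Psi(y)\big)} .
\]
This bounds the error made when $\Pi_y$ is replaced by a variational approximation $Q$, which may depend on $y$ in any way.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:regen}, it is enough to prove both assertions under ${\bf R}(m,\delta)$ with
\begin{equation}\label{eq:beta}
\beta=10^{-24}\,\delta^6/m .
\end{equation}
Fix $\xi\in\Xi$, which we drop from the notation, and $n\ge1$. Write $X=X_0^n$, $Y=Y_1^n$, $N=\lfloor n/m\rfloor$, $Z_j=X_{jm}$ and $Z=Z_0^N$. For $1\le j\le N$, set
\[
W_j=Y_{(j-1)m+1}^{jm},\qquad S_j=s\big(X_{(j-1)m}^{jm},W_j\big).
\]
Given $(X,Y)$, draw independent Bernoulli variables $B_j$ with parameters $S_j$. Let $(X',B')$ be a conditionally independent copy of $(X,B)$ given $Y$. From now on a prime refers to this copy. By construction,
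\begin{equation}\label{eq:same}
(X',B',Y)\text{ has the same law as }(X,B,Y).
\end{equation}
Let $J=\{j:B_j=B'_j=1\}$ be the set of simultaneous regenerations. Cutting between $j-1$ and $j$ for every $j\in J$ partitions $\{0,\dots,N\}$ into a random family $\mathcal K$ of intervals. We establish three facts about this partition.

\medskip\noindent{\bf Fact 1.} \emph{Given $(Y,J)$, the vectors $(Z_j,Z'_j)_{j\in K}$, $K\in\mathcal K$, are independent.}

\begin{proof}[Proof of Fact 1]
We use twice the following elementary property: two independent variables remain independent after conditioning on a function of the first and a function of the second.

Fix $j\in\{1,\dots,N\}$. Put $U_-=(Z_0^{j-1},B_1^{j-1})$ and $U_+=(Z_j^N,B_{j+1}^N)$, and split $Y$ as $(Y_-,W_j,Y_+)$. Take bounded measurable functions $\varphi_-,\varphi_0,\varphi_+$. By the Markov property at time $jm$, the mean of $\varphi_+(U_+,Y_+)$ given the past is a function $\bar\varphi_+(Z_j)$. The Markov property at time $(j-1)m$ and \eqref{eq:regen} then give
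\begin{multline*}
\EE\big[\varphi_-(U_-,Y_-)\,B_j\,\varphi_0(W_j)\,\varphi_+(U_+,Y_+)\big]\\
=\EE\Big[\varphi_-(U_-,Y_-)\,B_j\,\varphi_0(W_j)\int\bar\varphi_+(z)\,\nu(W_j,\dd z)\Big].
\end{multline*}
So $(U_-,Y_-)$ and $(U_+,Y_+)$ are independent given $W_j$ and $\{B_j=1\}$. By the elementary property, $U_-$ and $U_+$ are independent given $Y$ and $\{B_j=1\}$.

The two copies are independent given $Y$. Hence $(U_-,U'_-)$ and $(U_+,U'_+)$ are independent given $Y$ and $\{j\in J\}$. The part of $J$ before $j$ is a function of the first pair, and the part after $j$ is a function of the second. The two pairs are therefore independent given $(Y,J)$, on the event $\{j\in J\}$. Applying this at each element of $J$ in turn proves the claim.
\end{proof}

The next fact concerns arbitrary sets of indices. This is where we need \eqref{eq:HLMV} with unequal difference bounds.

\medskip\noindent{\bf Fact 2.} \emph{Let $b=\delta^2/(4\cdot10^6)$. For every $F\subset\{1,\dots,N\}$,}
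\[
\PP(J\cap F=\emptyset)\le2\e^{-b|F|}.
\]

\begin{proof}[Proof of Fact 2]
Let $\varepsilon=4b=10^{-6}\delta^2$ and $R_j=\one_{\{S_j\ge\delta\}}$. We have
\[
S_jS'_j\ge\varepsilon R_jR'_j\ge\varepsilon(R_j+R'_j-1).
\]
Conditioning on $(X,X',Y)$, then using the Cauchy--Schwarz inequality and \eqref{eq:same}, we get
\[
\PP(J\cap F=\emptyset)=\EE\prod_{j\in F}(1-S_jS'_j)\le\e^{\varepsilon|F|}\,\EE\exp\Big(-2\varepsilon\sum_{j\in F}R_j\Big).
\]
The last expectation involves one copy only and no conditioning on $Y$.

Given $Z$, the $R_j$ are independent, with means $\kappa(Z_{j-1},Z_j)$ for a function $\kappa:\sX^2\to[0,1]$. By Hoeffding's lemma, the last expectation is at most $\e^{\varepsilon^2|F|/2}\EE[\e^{H(Z)}]$, where $H(z)=-2\varepsilon\sum_{j\in F}\kappa(z_{j-1},z_j)$. The function $H$ belongs to $\BD(d)$ with $d_j=2\varepsilon(\one_F(j)+\one_F(j+1))$, and $\|d\|^2\le16\varepsilon^2|F|$. By Lemma~\ref{lem:skeleton} and ${\bf R}(m,\delta)$, $\EE[R_j]\ge2/3-25^{-(j-1)}$. Thus $\EE[H(Z)]\le3\varepsilon-4\varepsilon|F|/3$, and \eqref{eq:skeleton} gives
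\[
\log\PP(J\cap F=\emptyset)\le3\varepsilon-\varepsilon|F|\big(\tfrac13-64001\,\varepsilon\big)\le\log2-\varepsilon|F|/4 .\qedhere
\]
\end{proof}

Put $\psi(t)=\min(t,t^2)$ for $t\ge0$, and $d(K)=\sum_{j\in K}d_j$.

\medskip\noindent{\bf Fact 3.} \emph{For every $d\in\R_+^{N+1}$,}
\[
\EE\exp\Big(\sum_{K\in\mathcal K}\psi(d(K))\Big)\le\exp\big(120\,b^{-3}\|d\|^2\big).
\]

\begin{proof}[Proof of Fact 3]
As in \cite{DG,HLMV}, we first remove the large coordinates. Let $\tilde d_j=d_j\one_{\{d_j\le b/2\}}$. Since $\psi$ is $2$-Lipschitz, replacing $d$ by $\tilde d$ lowers the sum in the exponent by at most $2\sum_jd_j\one_{\{d_j>b/2\}}\le4\|d\|^2/b$. For any interval $K$, let
\[
v_K=\e^{\psi(\tilde d(K))}-1\le\tilde d(K)^2\e^{\tilde d(K)}\le|K|\,\e^{b|K|/2}\sum_{j\in K}d_j^2 .
\]
If a given family $\mathcal L$ of disjoint intervals is contained in $\mathcal K$, then $J$ misses a given set of $\sum_{K\in\mathcal L}(|K|-1)$ indices. Expanding the product and applying Fact 2,
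\[
\EE\prod_{K\in\mathcal K}(1+v_K)=1+\sum_{\mathcal L\ne\emptyset}\PP(\mathcal L\subset\mathcal K)\prod_{K\in\mathcal L}v_K\le1+2(\e^{\Sigma}-1)\le\e^{2\Sigma},
\]
where $\Sigma=\sum_Kv_K\e^{-b(|K|-1)}$ is a sum over all intervals. Each index lies in at most $l$ intervals of length $l$. Hence
\[
\Sigma\le\e^b\|d\|^2\sum_{l\ge1}l^2\e^{-bl/2}\le\frac{2\e^b\|d\|^2}{(1-\e^{-b/2})^3}\le55\,b^{-3}\|d\|^2 .
\]
The claim follows because $110\,b^{-3}+4/b\le120\,b^{-3}$.
\end{proof}

We now bound the Laplace transform of $f\in\BD(c)$ under $\Pi_Y$. Given $(Z,Y)$, the strings $X_{(j-1)m+1}^{jm-1}$, $1\le j\le N$, and $X_{Nm+1}^n$ are independent. Their laws are given by kernels evaluated at $(Z_{j-1},W_j,Z_j)$ and at $(Z_N,Y_{Nm+1}^n)$, respectively. Let $\bar f(z,y)$ be the integral of $f$ against these kernels. Each string has fewer than $m$ terms, so \eqref{eq:indep} gives
\begin{equation}\label{eq:bridges}
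\EE\big[\e^{f(X)-\bar f(Z,Y)}\mid Z,Y\big]\le\e^{m\|c\|^2/8}.
\end{equation}
Changing $z_j$ affects only $x_{jm}$ and the laws of the adjacent strings. Therefore $\bar f(\cdot,y)\in\BD(\bar c)$, where
\[
\bar c_j=\sum_{i:\,|i-jm|<m}c_i,\qquad\|\bar c\|^2\le4m\|c\|^2 .
\]

Let $\Delta=\bar f(Z,Y)-\bar f(Z',Y)$. Exchanging the two copies leaves $(Y,J)$ unchanged, so $\EE[\Delta\mid Y,J]=0$. By Fact 1, given $(Y,J)$, $\Delta$ is a function of independent variables indexed by $K\in\mathcal K$, with difference bounds $2\bar c(K)$. Using \eqref{eq:bridges}, Jensen's inequality in $Z'$ and \eqref{eq:indep}, we obtain
\begin{align*}
\EE\big[\e^{f(X)-\Pi_Yf}\mid Y\big]&\le\e^{m\|c\|^2/8}\,\EE[\e^\Delta\mid Y]\\
&\le\e^{m\|c\|^2/8}\,\EE\Big[\exp\sum_{K\in\mathcal K}\psi(2\bar c(K))\Bigm|Y\Big]=:\Phi_c(Y).
\end{align*}
The independence and symmetry used here are properties of the conditional laws given $Y=y$. They hold outside one null set of $y$, which depends neither on $f$ nor on $c$. Outside this set, we thus have
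\begin{equation}\label{eq:laplace}
\int\e^{\zeta(f-\Pi_yf)}\,\dd\Pi_y\le\Phi_{|\zeta|c}(y)\qquad\text{for all }f\in\BD(c)\text{ and }\zeta\in\R .
\end{equation}
By Fact 3 and \eqref{eq:beta},
\[
\EE[\Phi_{|\zeta|c}(Y)]\le\exp\big(2000\,mb^{-3}\zeta^2\|c\|^2\big)\le\exp\big(\zeta^2\|c\|^2/(4\beta)\big).
\]
To prove \eqref{eq:post}, apply \eqref{eq:laplace} to $f(\cdot,y)$, integrate in $y$, and use Markov's inequality with $\zeta=2\beta t/\|c\|^2$. To prove \eqref{eq:quenched}, integrate \eqref{eq:laplace} in $\zeta$ against $\mathcal N(0,\beta/\|c\|^2)$ and call the right-hand side $\Psi(y)$. Its mean is at most $\EE[\e^{\Gamma^2/4}]=\sqrt2$, where $\Gamma$ is a standard Gaussian variable.
\end{proof}

\section{Optimality}\label{sec:opt}
The first part of the next theorem shows that, in the bound under {\bf H4a}, only the two numerical constants can be improved. The example is a slowed-down relative of Kaijser's counterexample in filtering \cite{Kai}.

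\begin{theorem}\label{thm:lower}
\leavevmode
\begin{itemize}
\item[(i)] There is a numerical constant $A'$ with the following property. For every integer $\ell\ge2$ and every $I_0\ge0$, there are a finite chain satisfying {\bf H1}--{\bf H3} with $T\le A'\ell$, and Gaussian observations with $I=I_0$, for which \eqref{eq:post} under $\PP_\pi$ requires
\[
\beta^{-1}\ge\frac{\ell}{256}\,\e^{\ell I/4}.
\]
For the same chain and a noiseless binary observation, \eqref{eq:post} fails under $\PP_\pi$ for every $\beta>0$.
\item[(ii)] Assume {\bf H1}--{\bf H3}, with $\sX$ countable and $G$ arbitrary. Then \eqref{eq:post} holds under $\PP_\pi$ for some $\beta>0$ if and only if $\phi(n)\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
Applying \eqref{eq:post} to $f$ and $-f$ and integrating in $t$ gives
\begin{equation}\label{eq:var}
\EE_\pi\big[\operatorname{Var}(f(X,Y)\mid Y)\big]\le2\|c\|^2/\beta .
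\end{equation}

(i) The states are the pairs $(\theta,v)$, with a phase $\theta\in\mathbb Z/4\mathbb Z$ and a counter $v\in\{0,\dots,2\ell\}$. If $v\ge1$, the chain moves to $(\theta,v-1)$. From $(\theta,0)$, it moves to $(\theta+1,2\ell)$ with probability $1/\ell$ and otherwise stays in place. Successive changes of phase are thus more than $2\ell$ steps apart.

From any state, reaching $(0,0)$ takes at most four countdowns and three waiting periods. Each waiting period lasts at most $\ell$ steps with probability at least $1/2$. Once at $(0,0)$, the chain stays there for $11\ell$ steps with probability at least $4^{-11}$. So $P^{11\ell}(x,\{(0,0)\})\ge2^{-25}$ for all $x$. It follows that {\bf H1}--{\bf H3} hold with $\sC=\sX$, $u=M=L=2$ and $r=(1-2^{-25})^{1/(11\ell)}$, and that $T\le A'\ell$. The law $\pi$ is invariant under shifts of the phase.

Let $\theta_i$ be the phase of $X_i$. Take $G((\theta,v),\cdot)=\mathcal N((-1)^\theta\mu,1)$ with $\mu=\sqrt{I_0/2}$, so that $I=I_0$. Put $N=\lceil\e^{\ell I/4}\rceil$ and $n=2N\ell$. Split $\{1,\dots,n\}$ into consecutive windows $K_1,\dots,K_{2N}$ of length $\ell$, and call a window \emph{quiet} if the phase is constant on it. The phase changes at most once in the union of two consecutive windows, so at least $N$ windows are quiet.

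Let $\epsilon_j=1$ if $\sum_{i\in K_j}Y_i<0$, and $\epsilon_j=0$ otherwise. Let $E$ be the event that $\epsilon_j$ is the parity of the phase on every quiet window $K_j$. Given $X$, errors on different quiet windows are independent, each with probability at most $\frac12\e^{-\ell I/4}$. Since $1-t\ge4^{-t}$ on $[0,1/2]$, we have $\PP_\pi(E)\ge1/16$. Define
\[
\hat\theta_j=\epsilon_1+\sum_{l=1}^{j-1}|\epsilon_{l+1}-\epsilon_l|\pmod 4,\qquad f(X,Y)=\sum_{j=1}^{2N}\sum_{i\in K_j}\chi(\theta_i-\hat\theta_j),
\]
where $\chi(0)=1$, $\chi(2)=-1$ and $\chi(\pm1)=0$. We may take $c_0=0$ and $c_i=2$ for $i\ge1$, so $\|c\|^2=4n$.

On $E$, every window $K_j$ contains a time $t_j$ at which the phase has parity $\epsilon_j$, because a window that is not quiet contains both parities. There is at most one change of phase between $t_j$ and $t_{j+1}$, so $\theta_{t_{j+1}}-\theta_{t_j}=|\epsilon_{j+1}-\epsilon_j|$. Hence $\theta_{t_j}-\hat\theta_j$ does not depend on $j$, and equals $0$ or $2$. For $i\in K_j$ we have $\theta_i-\theta_{t_j}\in\{0,\pm1\}$. All non-zero terms of $f$ therefore have the same sign, and all terms from quiet windows are non-zero. This gives $|f|\ge n/2$ on $E$.

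Adding $2$ to all phases preserves the law of $(X,Y)$ and changes the sign of $f$. So $\EE_\pi[f\mid Y]=0$, and \eqref{eq:var} gives $n^2/64\le8n/\beta$. Thus $\beta^{-1}\ge n/512\ge\ell\e^{\ell I/4}/256$. If instead $Y_i=(-1)^{\theta_i}$, then $\PP_\pi(E)=1$ for every $N$. Letting $N\to\infty$ excludes every $\beta>0$.

(ii) If $\phi(n)\to0$, then {\bf H4c} holds and Theorem~\ref{thm:main} applies. Conversely, assume \eqref{eq:post} under $\PP_\pi$. Fix $n$ and $z\in\sX$, write $Y=Y_1^n$, and set
\[
\Delta_i(z)=\max_{\mathsf A\subset\sX}\operatorname{Cov}\big(\one_{\{X_0=z\}},\one_{\mathsf A}(X_i)\mid Y\big).
\]
The maximum is attained at the set $\mathsf A_i(Y)$ of states $x$ such that $\{X_i=x\}$ has positive conditional covariance with $\{X_0=z\}$. We have
\[
\Delta_i(z)=\PP_\pi(X_0=z\mid Y)\ \tv\big(\PP_\pi(X_i\in\cdot\mid X_0=z,Y),\ \PP_\pi(X_i\in\cdot\mid Y)\big).
\]
Given $Y$, the process $X$ is an inhomogeneous Markov chain, so $\Delta_i(z)$ is non-increasing in $i$. With $f=\sum_{i=1}^n\one_{\mathsf A_i(Y)}(X_i)$, we get
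\[
n\Delta_n(z)\le\operatorname{Cov}(\one_{\{X_0=z\}},f\mid Y)\le\operatorname{Var}(f\mid Y)^{1/2}.
\]
By \eqref{eq:var}, $\EE_\pi[\Delta_n(z)]\le\min\{\pi(\{z\}),\sqrt{2/(\beta n)}\}$. Since $\phi(n)=\sum_z\EE_\pi[\Delta_n(z)]$, dominated convergence gives $\phi(n)\to0$.
\end{proof}

\begin{remark}
The conclusions of (i) also hold from a deterministic starting point. Add to the chain a state $o$ with $P(o,\cdot)=\pi$. Then {\bf H1}--{\bf H3} hold with the same constants and $\sC=\sX$, and $(X_1^n,Y_1^n)$ has the same law under $\PP_o$ as under $\PP_\pi$.
\end{remark}

\end{document}
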